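# The Price of Punctuality in Stochastic Task Networks

Claude

*Autonomous unpublished manuscript*

### Size-Free Guarantees for Independent Durations

**Abstract.** A timetable for a network of $n$ tasks with random durations is $\epsilon$-punctual if each task, taken individually, starts at its announced time with probability at least $1-\epsilon$. We determine how much performance this costs. With independent durations and no resource-constraints, punctuality multiplies every expected start-time by at most $1/\epsilon$, whatever the size and shape of the network, and this is tight. For every family of duration distributions we find the worst-case factor up to an absolute constant. With dependent durations the factor becomes $\Theta(\epsilon^{-1}\log n)$ for large $n$.

Our main result adds resource-constraints. For independent positive durations, arbitrary precedence-constraints and $K$ identical machines, we give a sampling algorithm, polynomial in $n$ and $1/\epsilon$, that finds an $\epsilon$-punctual timetable. Its length is within a factor $O(\min\{K,\,1+\log(1/\epsilon)/K\})$ of the shortest $(\epsilon/4)$-punctual one. Finally, for independent durations and no resource-constraints, we bound the per-task violation probability of release-times fitted to a slightly inflated sample. The bound is logarithmic in the ratio of project length to tolerated delay.

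**Keywords:** Activity network · Proactive scheduling · Chance constraints · Approximation algorithm

## 1 Introduction

A *stochastic task network* consists of tasks with random durations, partially ordered by precedence-constraints. It is executed fastest by *earliest-start dispatching*, which starts each task as soon as its predecessors finish. The resulting start-times are unpredictable, whereas crews and deliveries must be booked in advance. Mountakis, Klos and Witteveen [15] therefore give each task a *planned release-time* before which it may not start. Given $m$ sampled scenarios, their dynamic program finds the earliest release-times from which no start-time deviates by more than $w$.

Consider, for example, rooms that are renovated one after another, each by its own crew. Each room takes one or three days with equal probability. Under earliest-start dispatching, room $j$ starts by day $2j+O(\sqrt j)$ with probability $0.95$. Yet these dates cannot be announced, because a crew that may not start early passes on bad luck but not good luck. If each crew is to be on time with probability $0.95$, the timetable must allow three days per room, a factor $3/2$ above the mean. In a general network, delays reach a task along exponentially many overlapping paths, and also through shared resources. Protecting against each source of delay separately gives a factor that grows with the project. This raises the following question:

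> How much performance must be given up for reliable start-times, and can a nearly shortest reliable timetable be found efficiently when tasks compete for resources?

We answer it for reliability measured per task: each task must start on time with probability at least $1-\epsilon$. Durations are independent unless stated otherwise.

- **The price.** Without resource-constraints, the worst-case factor is exactly $1/\epsilon$ (Theorem 1). For any family of distributions it is $\Theta(\kappa_\epsilon)$, where $\kappa_\epsilon$ is computed from single durations (Theorem 2). For dependent durations it is $\Theta(\epsilon^{-1}\log n)$ for large $n$ (Theorem 3). For bounded durations, a tolerance $w$ makes the additive penalty decay at least as fast as $1/w$ (Theorem 4).
- **Resource-constraints.** For positive durations on $K$ identical machines, we approximate the shortest timetable with lateness probability $\epsilon/4$, while achieving lateness probability $\epsilon$ (Theorem 5). The factor is $O(\sqrt{\log(1/\epsilon)})$. It is constant if $K$ is fixed, if $K\ge\log(1/\epsilon)$, or if we may use $2K$ machines. The expected makespan is within $O(\kappa_\epsilon)$ of that of a scheduler who knows all durations and announces nothing. This last bound extends to any fixed number of renewable resources with demands bounded away from capacity.
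- **Sample size.** The authors of [15] ask how the violation probability depends on $m$. If the sampled durations are inflated by $1+\eta$, it is $O((1+\eta^{-1}\log(H/w))/m)$ for each task, where $H\ge w>0$ bounds the project length (Theorem 6).

The construction of reliable timetables under resource-constraints is known as *proactive scheduling* [7]. It has been approached by heuristics [4,18] and by sampled integer programs [5,11]. We know of no earlier approximation guarantee for it that covers general precedence-constraints, shared resources and arbitrary distributions. The guarantees of [6,17] concern policies that announce no start-times, and those of [10] concern chance-constrained packing without a time axis. For a single server, setting appointments by successive quantiles is well known [1,8]. On a chain, the factor $1/\epsilon$ follows from the usual utilization argument. Theorem 4 extends Kingman's martingale bound [9] from one queue to arbitrary networks; asymptotic decay rates for stationary networks appear in [12].

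**Organization.** Section 2 defines the problem. Section 3 determines the price of punctuality. Section 4 presents our main result, the algorithm for resource-constraints. Section 5 treats the sample size, and Sect. 6 concludes.

## 2 Problem Definition

Tasks $1,\dots,n$, with $n\ge2$, are numbered in a topological order. We write $i\prec j$ if there is a directed path from $i$ to $j$. Durations $D_i\ge0$ have finite means. Task $n$ is a dummy of duration zero that follows all others.

For $i\prec j$, let $L_{ij}$ be the largest total duration of a path from $i$ to $j$, counting $i$ but not $j$. A *timetable* is a vector $t\ge0$ of release-times. Without resource-constraints, task $j$ starts at
$$s_j=\max\{t_j,r_j\},\qquad r_j=r_j(t)=\max_{i\prec j}\,(t_i+L_{ij}),\tag{1}$$
where an empty maximum is zero. For $t=0$ we obtain the start-times $S_j$ of earliest-start dispatching.

A timetable is *$(w,\epsilon)$-stable* if $\mathbb P[s_j>t_j+w]\le\epsilon$ for every $j$. When $w=0$ we call it *$\epsilon$-punctual*. Throughout, $0<\epsilon\le1/2$.

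**The Least Stable Timetable.** Define $t^*$ in topological order by
$$t^*_j=\min\{\tau\ge0:\ \mathbb P[r_j(t^*)>\tau+w]\le\epsilon\}.$$
Call a timetable $t$ *$\alpha$-eager* (for tolerance $w$) if $t_i\le t_j$ whenever $i\prec j$, and
$$\mathbb P[r_j(t)>\tau+w]>\alpha\qquad\text{for all } j\text{ and }0\le\tau<t_j.$$

**Observation 1.** *The timetable $t^*$ is $(w,\epsilon)$-stable and $\epsilon$-eager. If $u$ is $\alpha$-eager and $t$ is $(w,\alpha)$-stable, then $u\le t$.*

*Proof.* The first claim follows from the definition, since $r_i\le r_j$ for $i\prec j$. For the second, let $j$ be the first task with $u_j>t_j$. Then $r_j(t)\ge r_j(u)$, and eagerness at $\tau=t_j$ contradicts stability. ∎

Thus $t^*$ minimizes all start-times simultaneously among stable timetables.

**The Sample Solution.** Draw $m$ independent scenarios, marked by superscripts $p$. The least timetable with $s^p_j\le t_j+w$ for all $j$ and $p$ is
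$$\hat t_j=\max\Big\{0,\ \max_{i\prec j}(\hat t_i+\ell_{ij})\Big\},\qquad \ell_{ij}=\max_pL^p_{ij}-w.\tag{2}$$
This is the solution of [15], with negative release-times raised to zero. It is nondecreasing along $\prec$. For $w=0$ it equals $S_j(\bar D)$, the earliest start-time under the durations $\bar D_i=\max_pD_i^p$.

**Tail Means.** For $0<q\le1$, the mean of the top $q$-fraction of outcomes of $D$, also called its conditional value-at-risk, is
$$\mu_q(D)=\int_0^\infty\min\{1,\ \mathbb P[D>x]/q\}\,dx .$$
For a family $\mathcal F$ of distributions with finite positive means, let
$$\kappa_\epsilon(\mathcal F)=\sup_{D\in\mathcal F,\ 0<q\le1}\ \frac{\mu_{\epsilon q}(D)}{\mu_q(D)} .$$
Always $1\le\kappa_\epsilon\le1/\epsilon$. Direct calculation gives $\kappa_\epsilon\le2$ for uniform distributions, $\kappa_\epsilon=1+\ln(1/\epsilon)$ for exponential ones, and $\kappa_\epsilon=\epsilon^{-1/a}$ for Pareto distributions of index $a>1$.

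## 3 The Price of Punctuality

This section has no explicit resource-constraints. It does apply to any resource allocation fixed as a partial order, since that is again a task network.

**A Comparison with the Sample Solution.** We impose the release-times gradually, raising them together with a clock. At each moment, the durations of the unreleased tasks single out one task that must be on time for the clock to matter. Whether it is on time depends only on the other durations. This avoids any union bound.

**Lemma 1.** *Let durations be independent, let $t$ be $\alpha$-eager for tolerance $w$, and put $\theta=1-(1-\alpha)^m$. Then $\theta\,t_j\le\mathbb E\,\hat t_j$ for all $j$. If $w=0$, then also $\theta\,\mathbb E s_j\le\mathbb E S_j(\bar D)$.*

*Proof.* Fix $j$. Put $\Lambda_j=0$ and $\Lambda_i=\max_{i\prec k\preceq j}(\ell_{ik}+\Lambda_k)$ for $i\prec j$. Define
$$\phi(\tau)=\max_{i\preceq j}\big(\min\{t_i,\tau\}+\Lambda_i\big).$$
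Unrolling (2) gives $\phi(0)=\hat t_j$, and clearly $\phi(t_j)\ge t_j$. The function $\phi$ is continuous and piecewise linear, with slopes $0$ and $1$.

Fix $0\le\tau<t_j$ and let $U=\{i\preceq j:t_i>\tau\}$. The right derivative $\phi'(\tau)$ equals $1$ only if a member of $U$ attains the maximum. Let $I$ maximize $\Lambda_i$ over $U$, and let $J\preceq I$ be a minimal element of $U$, breaking ties by index. Since $t$ is nondecreasing along $\prec$, both $I$ and $J$ depend only on the sampled durations of tasks in $U$.

For each minimal element $k$ of $U$, let $F_k$ be the event that $r_k^p(t)>\tau+w$ in some scenario $p$. By eagerness, $\mathbb P[F_k]\ge\theta$. This event depends only on durations outside $U$, so it is independent of $J$. Hence $\mathbb P[F_J]\ge\theta$.

On $F_J$ there is an $i\prec J$ with $t_i+\ell_{iJ}>\tau$. Since $t_i\le\tau$ and $\ell_{iI}\ge\ell_{iJ}$,
$$\phi(\tau)\ge t_i+\ell_{iI}+\Lambda_I>\tau+\Lambda_I,$$
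and so $\phi'(\tau)=0$. Thus $\mathbb E\phi'(\tau)\le1-\theta$. Integrating over $[0,t_j)$ gives
$$\mathbb E\phi(t_j)-\mathbb E\hat t_j\le(1-\theta)t_j\le(1-\theta)\,\mathbb E\phi(t_j).$$
Therefore $\theta\,\mathbb E\phi(t_j)\le\mathbb E\hat t_j$, which proves the first claim. If $w=0$, then $\Lambda_i\ge L^1_{ij}$, so $\phi(t_j)\ge s_j^1$. This proves the second. ∎

**Theorem 1.** *For independent durations and any $w\ge0$, the least $(w,\epsilon)$-stable timetable satisfies $\mathbb Es_j\le\mathbb ES_j/\epsilon$ for every task $j$. No smaller factor holds for all networks.*

*Proof.* By Observation 1 it suffices to treat $w=0$. Apply Lemma 1 with $m=1$ and $\alpha=\epsilon$.

For tightness, take one task that lasts $x$ with probability $\epsilon'>\epsilon$, and $0$ otherwise. Then $t_n\ge x-w$ and $\mathbb ES_n=\epsilon'x$. Let $x\to\infty$ and $\epsilon'\to\epsilon$. ∎

**Families of Distributions.** The next result shows that the worst network costs, up to a constant, only what can be read off from a single duration.

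**Theorem 2.** *Consider all networks with independent durations from $\mathcal F$, each with its least $\epsilon$-punctual timetable. The supremum of $\mathbb Es_n/\mathbb ES_n$ lies between $\kappa_\epsilon(\mathcal F)/6$ and $2\kappa_\epsilon(\mathcal F)$. Moreover, $\mathbb Es_j\le2\kappa_\epsilon(\mathcal F)\,\mathbb ES_j$ for every task.*

*Proof.* Write $\kappa=\kappa_\epsilon(\mathcal F)$. We use twice that $(1-q)^{\lfloor1/q\rfloor}\le1/2$ for $0<q\le1$.

Take $m=\lfloor1/\epsilon\rfloor$. Since $\mathbb P[\bar D_i>x]\le\mathbb P[D_i>x]/\epsilon$, we have
$$\mu_q(\bar D_i)\le\mu_{\epsilon q}(D_i)\le\mu_q(\kappa D_i)\qquad\text{for all }q.$$
Now $\mathbb E(X-a)^+=\sup_q q(\mu_q(X)-a)$. It follows that $\mathbb Ef(\bar D_i)\le\mathbb Ef(\kappa D_i)$ for every increasing convex $f$; this is the increasing convex order [16]. The function $S_j$ is increasing and convex in each duration, and homogeneous. Replacing the independent durations one at a time gives
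$$\mathbb ES_j(\bar D)\le\kappa\,\mathbb ES_j,\qquad \mathbb E\bar D_i\le\kappa\,\mathbb ED_i.\tag{3}$$
The upper bound follows from Lemma 1, since $\theta\ge1/2$.

For the lower bound, fix $D\in\mathcal F$ and $q$. Take $h$ layers, each of $\lfloor1/q\rfloor$ tasks distributed as $D$, with each layer preceding the next. Let $X_i$ be the largest duration in layer $i$, distributed as $X$. By concavity and the union bound,
$$\tfrac12\min\{1,\mathbb P[D>x]/q\}\le\mathbb P[X>x]\le\min\{1,\mathbb P[D>x]/q\}.$$
Hence $\mathbb ES_n\le h\mu_q(D)$ and $\mu_\epsilon(X)\ge\mu_{\epsilon q}(D)/2$.

The least timetable gives all tasks of layer $i$ the same release-time $y_i$. Fix $\tau\ge0$, let $g$ be the last layer with $y_g\le\tau$, and put $p_i=\mathbb P[X>\tau-y_i]$. Layer $g$ is late if $X_i>\tau-y_i$ for some $i<g$. Thus $\sum_{i<g}p_i\le-\ln(1-\epsilon)\le2\epsilon$, and
$$\sum_{i\le g}\min\{1,p_i/\epsilon\}\le3.$$
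Integrating over $\tau\in[0,t_n+b]$ yields $h\,\mu_\epsilon(\min\{X,b\})\le3(t_n+b)$. Letting $h\to\infty$ and then $b\to\infty$ shows that the supremum is at least $\mu_{\epsilon q}(D)/(6\mu_q(D))$. ∎

**Dependent Durations.** Without independence, the size of the network does matter.

**Theorem 3.** *For any joint distribution of durations, the least $\epsilon$-punctual timetable satisfies $\mathbb Es_j=O(\epsilon^{-1}\log n)\,\mathbb ES_j$. For every $\epsilon$ there are arbitrarily large networks with dependent durations in which $t_n^*=\Omega(\epsilon^{-1}\log n)\,\mathbb ES_n$.*

*Proof.* We have $\mathbb P[r_j\ge t_j^*]\ge\epsilon$ for all $j$. Take $m=\lceil\ln(2n)/\epsilon\rceil$. With probability at least $1/2$, each of these $n$ events occurs in some scenario. In that case induction on (2) gives
$$t_j^*\le\hat t_j=S_j(\bar D)\le\sum_pS_j^p.$$
Hence $t_j^*\le2m\,\mathbb ES_j$. Since $s_j\le t_j^*+S_j$, the upper bound follows.

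For the lower bound, let $k=\lfloor1/(2\epsilon)\rfloor$ and let $N\ge k$ be even. Take disjoint sets $\Omega_1,\dots,\Omega_k$ of size $N$, and draw $\omega$ uniformly from their union. Block $b$ has a task $(A,x)$ for every $x\in A\subseteq\Omega_b$. This task lasts $1$ if $\omega=x$ and $0$ otherwise, and it follows all tasks $(A\setminus\{x\},y)$. Each block precedes the next. No path repeats an element $x$, so $S_n=1$.

If $|A|>N/2$, then $\mathbb P[\omega\in A]>\epsilon$. A task that follows all tasks $(A,x)$ must then be released no earlier than $1+\min_xt^*_{(A,x)}$. Applying this to the sizes $N/2+1,\dots,N$ in each block gives $t_n^*\ge kN/2$. Finally, $n\le kN2^N+1$, so $\log n=O(N)$. ∎

**Positive Tolerance.** For light-tailed durations, the trade-off against $w$ is described by an explicit timetable. Write $\rho_\lambda(X)=\lambda^{-1}\ln\mathbb Ee^{\lambda X}$.

**Theorem 4.** *Let durations be independent, and let $\lambda>0$ satisfy $\rho_\lambda(S_n)<\infty$. The timetable $t_j=\rho_\lambda(S_j)$ satisfies*
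$$\mathbb P[s_j>t_j+w]\le e^{-\lambda w}\qquad\text{for all } j\text{ and all } w\ge0.$$
*Conversely, every timetable with this property has $t_j\ge\rho_\nu(S_j)-\nu^{-1}\ln\frac{\lambda}{\lambda-\nu}$ for all $0<\nu<\lambda$.*

*Proof.* Fix $j$ and put $M_i=\mathbb E[e^{\lambda(S_j-t_j)}\mid D_i,\dots,D_n]$. As $i$ decreases, this is a nonnegative martingale of mean $1$. For $i\prec j$ we have $S_j\ge S_i+L_{ij}$. Here $L_{ij}$ is determined by $D_i,\dots,D_n$, while $S_i$ is independent of them. Therefore $M_i\ge e^{\lambda(t_i+L_{ij}-t_j)}$. The first claim follows from (1) and Doob's maximal inequality.

For the converse, $S_j\le s_j$ implies $\mathbb Ee^{\nu(S_j-t_j)}\le\lambda/(\lambda-\nu)$. ∎

For example, suppose each duration lies in an interval of length $b$ and each path has at most $h$ tasks. Changing all durations at one depth changes $S_j$ by at most $b$. The bounded-differences bound [14] then gives $\rho_\lambda(S_j)\le\mathbb ES_j+\lambda hb^2/8$. Taking $\lambda=\ln(1/\epsilon)/w$, we obtain
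$$t_j^*\le\mathbb ES_j+\frac{hb^2\ln(1/\epsilon)}{8w},$$
however wide the network is.

## 4 Computation of Release-Times Under Resource-Constraints

In this section the durations of tasks $i<n$ are independent and strictly positive. There are $R$ renewable resources, each of capacity $1$. Task $i$ runs without interruption during $[\sigma_i,\sigma_i+D_i)$ and uses an amount $c_{ik}$ of resource $k$. The dummy uses nothing. Put $v_i=\sum_kc_{ik}$. We consider two cases:

- **Identical machines:** $R=1$ and $c_{i1}=1/K$ for all $i<n$. Here we put $\gamma=1$.
- **Bounded demands:** all $c_{ik}\le1-\gamma$ for some $\gamma>0$.

A time is *saturated* if the free capacity is too small for some task of the instance. In both cases, the tasks running at a saturated time satisfy $\sum v_i\ge\gamma$.

A *plan* is a timetable together with a dispatching policy that respects release-times, precedence and capacities. The policy may be adaptive and randomized. However, its decisions up to and including time $\tau$ may not depend on the durations of tasks not started before $\tau$. A plan is $\epsilon$-punctual if $\mathbb P[\sigma_j>t_j]\le\epsilon$ for all $j$, including $n$. Its *length* is $t_n$.

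We use two benchmarks. The first, $T_K(\epsilon)$, is the infimum length of an $\epsilon$-punctual plan on $K$ machines. The second, $C^*$, is the minimum makespan when durations are known in advance and there is no timetable. Note that
$$C^*\ge S_n,\qquad R\,C^*\ge\sum_iv_iD_i.\tag{4}$$

Our policy is *list dispatching*. At every release or completion it scans the tasks in order of index. It starts each released task whose predecessors have finished and whose demand fits.

**Congestion.** Let $B\subset[0,\infty)$ be a finite union of bounded intervals $[a,b)$, of total length $|B|$. Define the set of *congested* times
$$\Gamma(B)=B\cup\{\tau:\ |B\cap[x,\tau]|>(\tau-x)/2\text{ for some }0\le x<\tau\}.$$
It grows with $B$, and whether it contains $\tau$ depends only on $B\cap[0,\tau]$. We need a form of Riesz's rising sun lemma:
$$|\Gamma(B)|\le2|B|.\tag{5}$$
To see this, let $Z(\tau)=\max_{0\le x\le\tau}\big(2|B\cap[x,\tau]|-(\tau-x)\big)$. This function is nonnegative and starts at zero. It has slope $1$ on $B$, slope $-1$ on $\Gamma(B)\setminus B$, and slope $0$ elsewhere, which proves (5). It also shows that $\Gamma(B)$ consists of half-open intervals, no more numerous than those of $B$.

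**The Algorithm.** We compute a punctual timetable that ignores resources, slow it down by a factor two, and insert a pause whenever congestion is too likely. An event is *accepted* if its frequency in a batch of simulated scenarios is at most $7\epsilon/24$. Each choice of a $u_j$ or $t_j$ uses a fresh batch.

**Algorithm 1**

1. For $j=1,\dots,n$, let $u_j$ be the least $\tau\ge0$ for which the event $r_j(u)>\tau$ is accepted.
2. Renumber the tasks so that $u_1\le\dots\le u_n$, keeping the old order in ties. Put $D_i'=\min\{D_i,u_n\}$ and $t_0=u_0=0$.
3. For $j=1,\dots,n$:
   - let $B_j$ be the random set of saturated times when only tasks $1,\dots,j-1$ are list dispatched, with release-times $t_i$ and durations $D_i'$;
   - let $t_j$ be the least $\tau\ge t_{j-1}+2(u_j-u_{j-1})$ for which the event $\tau\in\Gamma(B_j)$ is accepted.
4. Return $t$, to be executed by list dispatching.

For $i\prec j$ we always have $r_j(u)\ge u_i$, and hence $u_j\ge u_i$. The new numbering is therefore topological. Positivity of the durations gives $u_n>0$.

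In each scenario, the times $\tau$ at which a tested event occurs form at most $n$ half-open intervals. The least accepted time thus exists and is found by sorting endpoints.

The Dvoretzky–Kiefer–Wolfowitz inequality [13] states that an empirical distribution function of $N$ samples has uniform error above $\delta$ with probability at most $2e^{-2N\delta^2}$. Pad with empty intervals, and apply it to each of the $2n$ endpoints with $\delta=\epsilon/(48n)$. Batches of size $O(n^2\epsilon^{-2}\log(n/\beta))$ then make all frequencies accurate within $\epsilon/24$, with probability at least $1-\beta$.

We assume this from now on and regard $u$ and $t$ as fixed. Put $\alpha=\epsilon/4$. Accepted events have probability at most $\epsilon/3$, and rejected events have probability greater than $\alpha$. In particular, $u$ is $\alpha$-eager for $w=0$.

A *capped run* is an execution of the returned plan with the durations $D'$. Let $B$ be its set of saturated times. It agrees with $B_j$ on $[0,t_j)$.

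**Lemma 2.** *Each task is late with probability at most $2\epsilon/3$ in a capped run, and at most $\epsilon$ with the true durations.*

*Proof.* Suppose $r_j(u)\le u_j$ and $t_j\notin\Gamma(B_j)$. This fails with probability at most $2\epsilon/3$. Since $t_j\notin B_j$, the demand of $j$ fits when it is scanned at time $t_j$. So $j$ is late only if some predecessor $i_1$ is unfinished.

In that case, follow Graham's chain [6]. If a predecessor of $i_g$ finishes after $t_{i_g}$, let $i_{g+1}$ be one that finishes last. The chain ends at a task $i$ whose predecessors have finished by $t_i$. At each time in $[t_i,t_j)$, a task of the chain is running or the time is saturated. As $i_1$ is unfinished at $t_j$,
$$L_{ij}>t_j-t_i-|B\cap[t_i,t_j]|\ge(t_j-t_i)/2\ge u_j-u_i.$$
This contradicts $r_j(u)\le u_j$.

Finally, the true run equals the capped run unless some $D_i>u_n$. That implies $r_n(u)>u_n$, which has probability at most $\epsilon/3$. ∎

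**Bounding the Pauses.** Take $m=\lfloor1/\epsilon\rfloor$ independent capped runs, and let $B^*$ be the union of their saturated sets. Since $2/3<m\epsilon\le1$,
$$1-(1-\alpha)^m\ge1-e^{-1/6}>1/7.\tag{6}$$

**Lemma 3.** $t_n\le2u_n+14\,\mathbb E|B^*|$.

*Proof.* Let $Y$ be the union of the pauses $[t_{j-1}+2(u_j-u_{j-1}),\,t_j)$, so that $t_n=2u_n+|Y|$. Each $\tau\in Y$ was rejected, so $\mathbb P[\tau\in\Gamma(B)]>\alpha$. By (6), $\mathbb P[\tau\in\Gamma(B^*)]>1/7$. Integrate over $Y$ and apply (5). ∎

Late tasks may bunch together and cause further saturation. However, whether a task is late is independent of its own duration. By Lemma 2, a capped run therefore satisfies
$$m\,\mathbb E\big[D_i'\,\mathbf 1\{\sigma_i>t_i\}\big]\le\mathbb ED_i'.\tag{7}$$
In expectation, all $m$ runs together contain no more late work than one run contains work.

**A Lower Bound for All Plans.** To compare with $T_K(\alpha)$, we show that each task consumes machine time equal to a tail mean. This quantity plays the role of the effective sizes in [10].

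**Lemma 4.** *Suppose some $\alpha$-punctual plan on $K$ machines has length $T$, and put $q=\alpha^{1/K}$. Then*
$$\sum_{i<n}\mu_q(\min\{D_i,T\})\le20KT.$$

*Proof.* Let $y$ be the plan's timetable. Since task $n$ is on time with positive probability, all $y_i\le T$. Fix $\tau$ and consider the tasks $i<n$ with $y_i\le\tau$, in order of release. Put
$$p_i=\mathbb P[D_i>\tau-y_i],\qquad z=\sum_i\min\{1,p_i/q\}.$$
We show that $z\le10K$. Integrating over $\tau\in[0,2T]$ then proves the lemma.

Say that $i$ *hits* if it starts on time and $D_i>\tau-y_i$. At most $K$ tasks hit, because all of them run at time $\tau$. Task $i$ hits with probability at least $(1-\alpha)p_i$, so $\sum p_i\le2K$. This settles the case $q\ge1/4$.

Let $q<1/4$ and suppose $z\ge5(K+1)$. Cut off $K+1$ consecutive groups of tasks, each contributing between $4$ and $5$ to $z$. In each group $\sum p_i\ge4q$. Let $a_g$ be the probability that each of the first $g$ groups contains a hit. Then $a_0=1$ and $a_{K+1}=0$.

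For $i$ in group $g+1$, let $F_i$ be the event that the following three conditions hold:

- each of the first $g$ groups contains a hit;
- no earlier member of group $g+1$ hits;
- task $i$ starts on time.

Then $\mathbb P[F_i]\ge a_g-a_{g+1}-\alpha$. The event $F_i$ is determined by other durations and by decisions up to time $y_i$, so it is independent of $D_i$. The events $F_i\cap\{D_i>\tau-y_i\}$ are disjoint, and therefore
$$a_{g+1}\ge4q\,(a_g-a_{g+1}-\alpha).$$
Put $\xi=1+1/(4q)$, so that $2<\xi<1/(2q)$. The inequality reads $a_g\le\xi a_{g+1}+\alpha$. Iterating,
$$1=a_0\le\alpha\sum_{g=0}^K\xi^g<2\alpha\,\xi^K<2\alpha\,(2q)^{-K}=2^{1-K}\le1,$$
a contradiction. Hence $z<5(K+1)\le10K$. ∎

**Theorem 5.** *Let durations be independent and positive, with identical machines or bounded demands. Algorithm 1 uses a number of samples and arithmetic operations polynomial in $n$, $R$, $1/\epsilon$ and $\log(1/\beta)$. With probability at least $1-\beta$, its plan is $\epsilon$-punctual and satisfies the following.*

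*(a) With $\kappa\le1/\epsilon$ the value of $\kappa_\epsilon$ for the given distributions,*
$$t_n\le\mathbb E\sigma_n\le44\,\kappa\,(R/\gamma)\,\mathbb EC^*.$$

*(b) On $K$ identical machines,*
$$t_n\le O\!\left(\min\Big\{K,\ 1+\frac{\ln(1/\epsilon)}{K}\Big\}\right)T_K(\epsilon/4).$$
*In particular, the factor is $O(\sqrt{\log(1/\epsilon)})$ for all $K$.*

*(c) On $2K$ identical machines, $t_n\le O(1)\,T_K(\epsilon/4)$.*

*Proof.* The running time and punctuality were shown above.

(a) Lemma 1, (3) and (6) give $u_n\le7\kappa\,\mathbb ES_n$. Let $\tau$ be saturated in run $p$. The tasks running at $\tau$ in that run have $\sum v_i\ge\gamma$. Each of them started late or has $\tau\in[t_i,t_i+\bar D_i)$. Integrating over $\tau$ and using (3), (7) and (4),
$$\gamma\,\mathbb E|B^*|\le\sum_iv_i(\mathbb E\bar D_i+\mathbb ED_i)\le2\kappa R\,\mathbb EC^*.$$
Lemma 3 now yields $t_n\le(14+28R/\gamma)\kappa\,\mathbb EC^*$. In the true run, Graham's chain from task $n$ gives $\sigma_n\le t_n+S_n+\sum_iv_iD_i/\gamma$. Together with (4), this proves (a).

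(b), (c) Take any $\alpha$-punctual plan of length $T$ on $K$ machines. Its timetable remains $\alpha$-punctual under (1), which starts no task later than the plan does. So $u_n\le T$ by Observation 1.

Put $q=\alpha^{1/K}$. For our own timetable and each $\tau$, define
$$p_i=\mathbb P[D_i'>\tau-t_i],\qquad z(\tau)=\sum_{i:\,t_i\le\tau}\min\{1,p_i/q\}.$$
By Lemma 4,
$$\sum_i\mathbb ED_i'\le\sum_i\mu_q(D_i')=\int_0^\infty z(\tau)\,d\tau\le20KT.\tag{8}$$

Let $M\in\{K,2K\}$ be our number of machines. We choose an integer $k\ge1$ such that $K'=M-2(k-1)$ satisfies
$$K'\ge k/2,\qquad q\le e\,\alpha^{1/K'}.\tag{9}$$
For $M=2K$, take $k=\lceil K/2\rceil$, so that $K'\ge K$. For $M=K$, take
$$k=\left\lceil\frac{K}{4(1+\ln(1/q))}\right\rceil.$$
Then $K'>K/2$ and $(K-K')/K'<1/(1+\ln(1/q))$. Hence $\alpha^{1/K'}=q\cdot q^{(K-K')/K'}\ge q/e$, as required.

Let $W(\tau)$ count the tasks that started late and are running at $\tau$ in a capped run. We claim that
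$$\mathbb P[\tau\in B^*]\le\frac{15\,z(\tau)+m\,\mathbb EW(\tau)}{k}.\tag{10}$$
We may assume $z=z(\tau)<k/15$. Then at most $k-1$ released tasks have $p_i\ge q$. The other released tasks have $\sum p_i\le qz$.

If $\tau$ is saturated in a run with $W(\tau)<k$, then at least $K'$ of these other tasks have $D_i'>\tau-t_i$. By independence and (9), this has probability at most
$$\frac{(qz)^{K'}}{K'!}\le\Big(\frac{eqz}{K'}\Big)^{K'}\le\alpha\Big(\frac{e^2z}{K'}\Big)^{K'}\le\alpha\,\frac{15z}{k}.$$
Also $\mathbb P[W(\tau)\ge k]\le\mathbb EW(\tau)/k$. Summing over the $m\le1/\alpha$ runs proves (10).

Integrate (10) and use (7) and (8) to obtain $\mathbb E|B^*|\le320\,KT/k$. By Lemma 3, $t_n=O(K/k)\,T$. In case (b) we have $K/k\le\min\{K,\ 4+4\ln(4/\epsilon)/K\}$. In case (c) we have $K/k\le2$. ∎

The dependence on $\kappa$ in (a) is optimal for every family of positive distributions. This follows from Theorem 2 by taking $K\ge n$.

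## 5 Release-Times from a Small Sample

We return to networks without resource-constraints. The constraints behind (2) are convex in $t$. The theorem of Calafiore and Campi [2] therefore bounds by $n/(m+1)$ the probability that some task exceeds its tolerance in a new scenario. For an individual task, a small inflation of the sample removes the factor $n$. Scaling is also used in [3], there to improve the dependence on the violation level under tail assumptions.

For $0<\eta\le1$, let $t$ be the solution of (2) after all sampled durations are multiplied by $1+\eta$. Equivalently, $t$ is $1+\eta$ times the sample solution for tolerance $w/(1+\eta)$.

**Theorem 6.** *Let durations be independent and $H\ge w>0$. For every task $j$, with probability taken over the sample and a new scenario,*
$$\mathbb P[s_j>t_j+w]\le\mathbb P[S_j>H]+\frac{1+\log_{1+\eta}(H/w)}{m+1}.$$

*Proof.* List the tasks $i\prec j$ by increasing $t_i$, breaking ties by index. Let $A_k$ be the set that remains after the first $k$ are removed.

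The list is a topological order, and $t_i$ depends only on the sampled durations of tasks preceding $i$. We can therefore generate the list while revealing durations one task at a time. The next task is the earliest unlisted one whose predecessors are all listed. After $k$ tasks are revealed, both $A_k$ and $A_{k+1}$ are known, while the sampled durations in $A_k$ still have their original distribution. The quantity $L(A_k)=\max_{i\in A_k}L_{ij}$ depends only on durations in $A_k$.

Fix $y>0$, and let $\pi(A)$ be the probability that $L(A)>y$ in a new scenario. Let $A^y$ be the largest $A_k$ with $L^p(A_k)\le y$ for all sampled scenarios $p$, before inflation. We claim that
$$\mathbb P[\pi(A^y)>x]\le(1-x)^m\qquad(0\le x<1).$$
This is trivial if $\pi(A_0)\le x$. Otherwise, stop revealing at the last $k$ with $\pi(A_k)>x$. This is a stopping time, because $A_{k+1}$ is already known. If $\pi(A^y)>x$, then $A^y\supseteq A_k$, so all $m$ scenarios have $L^p(A_k)\le y$. The conditional probability of that is at most $(1-x)^m$, which proves the claim. Integrating over $x$ gives $\mathbb E\pi(A^y)\le1/(m+1)$.

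Now suppose the new scenario has $s_j>t_j+w$ and $S_j\le H$. Write $g_i=t_j-t_i+w$. Then $w\le g_i<L_{ij}\le H$ for some $i\prec j$. Choose $y=w(1+\eta)^a$ with $y\le g_i<(1+\eta)y$, where $a$ is an integer between $0$ and $\log_{1+\eta}(H/w)$.

By (2), every task $i'$ listed from $i$ onward satisfies, in all sampled scenarios,
$$(1+\eta)L^p_{i'j}\le g_{i'}\le g_i<(1+\eta)y.$$
Thus $i\in A^y$, and the new scenario has $L(A^y)>y$. For each $a$ this has probability at most $1/(m+1)$. Summing over $a$ completes the proof. ∎

The logarithm cannot be removed for this rule. Take a chain of $h$ tasks in which task $k$ lasts $8^{h+1-k}w$ with probability $1/(m+1)$, and $0$ otherwise. Then $S_n\le H=8^{h+1}w$, and $t_{l+1}\le t_l+2\bar D_l$ for all $l$. If some task is long in the new scenario but in no sampled one, then $s_n>t_n+w$. This happens independently for each task, with probability at least $1/(e(m+1))$. The violation probability is therefore $\Omega(\min\{1,\log(H/w)/m\})$.

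## 6 Conclusion

For independent durations, the worst-case price of per-task punctuality is set by the tails of the individual durations and does not grow with the network. The same holds on identical machines, and for a fixed number of resources with demands bounded away from capacity. On identical machines, a timetable built by simulation is also within $O(\sqrt{\log(1/\epsilon)})$ of the shortest plan with lateness probability $\epsilon/4$. Under arbitrary dependence, a factor $\log n$ in the price is unavoidable.

**Future Work.** The constants in Theorem 5 are large, and we have not tried to optimize them. We do not know whether the factor in Theorem 5(b) can be made constant for all $K$ and $\epsilon$ without extra machines. Our approximation guarantee concerns the length of the plan, tolerance zero and reliability per task. Extending it to the sum of start-times, to benchmarks with positive tolerance, or to the requirement that all tasks be on time together remains open.

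## References

1. Benjaafar, S., Chen, D., Wang, R., Yan, Z.: Appointment scheduling under a service-level constraint. Manuf. Serv. Oper. Manag. **25** (2023)
2. Calafiore, G., Campi, M.C.: Uncertain convex programs: randomized solutions and confidence levels. Math. Program. **102**, 25–46 (2005)
3. Choi, J., Deo, A., Lagoa, C., Subramanyam, A.: Decision scaling for rare chance-constrained programs. arXiv:2603.17344 (2026)
4. de Bruin, P., Elderhorst, B., van den Akker, M., Hoogeveen, H.: Simulation strategies for an efficient local search to solve stochastic scheduling problems. arXiv:2605.23675 (2026)
5. Deng, Y., Shen, S.: Decomposition algorithms for optimizing multi-server appointment scheduling with chance constraints. Math. Program. **157** (2016)
6. Graham, R.L.: Bounds for certain multiprocessing anomalies. Bell Syst. Tech. J. **45**, 1563–1581 (1966)
7. Herroelen, W., Leus, R.: Project scheduling under uncertainty: survey and research potentials. EJOR **165**, 289–306 (2005)
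8. Kemper, B., Klaassen, C.A.J., Mandjes, M.: Optimized appointment scheduling. EJOR **239**, 243–255 (2014)
9. Kingman, J.F.C.: A martingale inequality in the theory of queues. Proc. Camb. Philos. Soc. **60**, 359–361 (1964)
10. Kleinberg, J., Rabani, Y., Tardos, É.: Allocating bandwidth for bursty connections. SIAM J. Comput. **30**, 191–217 (2000)
11. Lamas, P., Demeulemeester, E.: A purely proactive scheduling procedure for the resource-constrained project scheduling problem with stochastic activity durations. J. Sched. **19**, 409–428 (2016)
12. Lelarge, M.: Tail asymptotics for monotone-separable networks. arXiv:math/0510117 (2005)
13. Massart, P.: The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab. **18**, 1269–1283 (1990)
14. McDiarmid, C.: On the method of bounded differences. In: Surveys in Combinatorics, pp. 148–188. Cambridge University Press (1989)
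15. Mountakis, K.S., Klos, T., Witteveen, C.: Stochastic task networks: trading performance for stability. In: CPAIOR 2017. LNCS, vol. 10335, pp. 302–311. Springer (2017)
16. Shaked, M., Shanthikumar, J.G.: Stochastic Orders. Springer (2007)
17. Skutella, M., Uetz, M.: Stochastic machine scheduling with precedence constraints. SIAM J. Comput. **34**, 788–802 (2005)
18. Van de Vonder, S., Demeulemeester, E., Herroelen, W.: Proactive heuristic procedures for robust project scheduling: an experimental analysis. EJOR **189**, 723–733 (2008)
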